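\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{Invariant Federated Learning Revisited: A Short Convergence Proof for FedIPG via Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Hao et al.\ for Federated Learning with Invariant Penalty for Generalization (FedIPG). The invariant penalty is the square of the derivative of the risk under rescaling of the parameter. Differentiating one rescaled Taylor remainder therefore shows both that the penalized loss is convex and that it is smooth. No third derivative, Hessian of the penalized loss or eigenvalue inequality is needed. A classical telescoping sum then bounds the optimality gap by $B^2/(2\eta T)$. This is the original bound without its second term, and it needs no assumption on data heterogeneity. We use the learning-rate and penalty conditions on which the original proof relies, and show by examples that the printed statement needs correction on both points. We also show that the accompanying Out-of-Distribution bound is false as printed, and prove a corrected form.
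\end{abstract}

\begin{IEEEkeywords}
Federated learning, Invariant penalty, Convergence analysis, Bregman divergence, Out-of-Distribution generalization
\end{IEEEkeywords}

\section{Introduction}
Edge devices that train a common model seldom see the same data, and some are too slow or too unusual to take part in training. Federated learning (FL) must then produce a model that also serves these Out-of-Distribution (OOD) clients. Hao et al.~\cite{Hao} address this with FedIPG. Abnormal clients exit, and each remaining client adds the penalty $\lambda\ip{\nabla R_i(w)}{w}^2$ to its risk $R_i$.

Their analysis leads up to a convergence theorem \cite[Thm.~6]{Hao}, which we take as its main theorem. For the penalized loss $f$, its minimizer $w^I$ and the average $\hat w(T)$ of the outputs of $T$ rounds, it states that
\begin{align}
f(\hat w(T))-f(w^I)\le{}&\frac{B^2}{2\eta T}\notag\\
&+\frac{2L'}{\mu T^2}\bigl[L'B^2+(\mu'+L)\phi^2\bigr].\label{target}
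\end{align}
The constants are listed in Table~\ref{notations}.

The difficulty is that the penalty is not convex, even for a quadratic risk. The proof in \cite{Hao} has three parts. Two of them expand $\nabla^2 f$ into matrices involving $\nabla^3R_i$ and estimate their eigenvalues, once for convexity and once for smoothness. The third sums a one-round inequality and controls a leftover term through the local optima and the heterogeneity bound $\phi$.

Our starting point is that $\ip{\nabla R_i(w)}{w}$ is the derivative of $R_i(sw)$ at $s=1$. Rescaling by $s$ multiplies a first-order Taylor remainder by $s^2$, up to the variation of the Hessian. Hence the Taylor remainder of the penalized loss is a multiple of that of $R_i$, plus a square, plus a small error. The contributions of this paper are the following.
\begin{itemize}
\item We replace both matrix computations by one scalar identity (Theorem~\ref{curvature}). It gives the same smoothness constant $L'$ and a wider range of $\lambda$ than the original proof.
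\item We deduce \eqref{target} without its second term and without the heterogeneity assumption (Theorem~\ref{main}). The whole proof is in Section~\ref{convergence}, and it invokes no result of \cite{Hao} or of any other paper.
\item Separately from that proof, we examine the printed statements. The bound \eqref{target} needs a restriction on $\eta$ and the correction of a misprint in the range of $\lambda$. The other central claim, the OOD bound \cite[Thm.~3]{Hao}, is false as printed, so we prove a corrected version (Theorem~\ref{ood}).
\end{itemize}

\section{Related Work}
In federated optimization, it is well known that FedAvg~\cite{FedAvg} with one full-gradient step per round is gradient descent on the average loss. Heterogeneity enters when clients take several local steps~\cite{Khaled}. The three-point inequality and telescoping sum that finish our proof are classical~\cite{BT}. They also appear in \cite{Hao} and in the companion paper \cite[Lemma~1]{Delay}, whose Theorem~1 is the unpenalized form of \eqref{target}. We claim no novelty for that step. Sharper constants for globally convex losses are given in~\cite{Cortild}.

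In centralized learning, Invariant Risk Minimization~\cite{IRM} penalizes the squared derivative of the risk with respect to a scalar multiplier of the predictor. Our view of the FedIPG penalty as a derivative in a scale variable comes from there. A close analogue of Theorem~\ref{curvature} is due to Finn et al.~\cite{Finn}. They show that a meta-learning objective inherits convexity and smoothness from a strongly convex, smooth loss with bounded gradient and Lipschitz Hessian.

For OOD generalization, affine combinations of training risks were studied by Krueger et al.~\cite{REx} and used in the federated setting by FedIIR~\cite{FedIIR}. For FedIPG itself we know of no analysis other than~\cite{Hao}. The shortest proof of \eqref{target} that we can assemble from these works consists of the two matrix computations of \cite{Hao} followed by the classical sum. The present paper removes those computations.

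\section{The System Model of Invariant Federated Learning}
\subsection{The Federated System with Invariant Penalty}
Let $i=1,\dots,N$ index the clients that remain after the exit step, with weights $a_i>0$ that sum to one. Put
\begin{equation}
p_i(w)=\ip{\nabla R_i(w)}{w},\qquad f_i=R_i+\lambda p_i^2,
\end{equation}
and let $R=\sum_ia_iR_i$ and $f=\sum_ia_if_i$. In round $t$, client $i$ computes $w_i^t=w^t-\eta\nabla f_i(w^t)$, and the server forms
\begin{equation}
w^{t+1}=\sum_i a_iw_i^t=w^t-\eta\nabla f(w^t).\label{update}
\end{equation}
We write $\hat w(T)=\frac1T\sum_{t=1}^Tw^{t+1}$, and $w^I$ for a minimizer of $f$. For a differentiable function $h$, convex or not, the Taylor remainder or Bregman divergence is
\begin{equation}
D_h(y,x)=h(y)-h(x)-\ip{\nabla h(x)}{y-x}.
\end{equation}
It is linear in $h$.

\begin{table}[t]
\centering
\caption{Summary of Notations}
\label{notations}
\renewcommand\arraystretch{1.25}
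\begin{tabular}{c|l}
\hline
\textbf{Notation} & \textbf{Definition}\\ \hline
$\eta,\ \lambda$ & Learning rate and penalty weight\\ \hline
$\mu,\ L$ & Convexity and smoothness constants of $R_i$\\ \hline
$\mu',\ L'$ & Convexity and smoothness constants of $f$\\ \hline
$\rho$ & Lipschitz constant of $\nabla^2R_i$\\ \hline
$\beta,\ G$ & Bounds on $\|w\|$ and $\|\nabla R_i(w)\|$\\ \hline
$B$ & Bound on $\|w^1-w^I\|$\\ \hline
$\theta$ & $\max_i\,(R_i(0)-\min R_i)$\\ \hline
$\phi$ & Bound on the distance from $w^I$ to the local optima\\ \hline
\end{tabular}
\end{table}

\subsection{The Assumptions and the Admissible Parameters}
The following restate Assumptions 1, 2, 4, 5 and 6 of \cite{Hao}.

\begin{Assumption}(Convexity and Smoothness):\label{A1}\\
There are $0<\mu\le L$ such that, for all $i$, $x$ and $y$,
\begin{equation}
\tfrac\mu2\|y-x\|^2\le D_{R_i}(y,x)\le\tfrac L2\|y-x\|^2.
\end{equation}
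\end{Assumption}

\begin{Assumption}(Lipschitz Hessian):\label{A2}\\
Each $R_i$ is twice differentiable, and
\begin{equation}
\|\nabla^2R_i(y)-\nabla^2R_i(x)\|\le\rho\|y-x\|.
\end{equation}
\end{Assumption}
It follows that $\|\nabla^2R_i\|\le L$, so $\nabla R_i$ is $L$-Lipschitz.

\begin{Assumption}(Compactness and Bounded Gradient):\label{A3}\\
The iterates $w^t$ and the point $w^I$ lie in a convex set $\W$ on which $\|w\|\le\beta$ and $\|\nabla R_i(w)\|\le G$ for all $i$. Moreover, $\|w^1-w^I\|\le B$.
\end{Assumption}
The set $\W$ is left implicit in \cite{Hao}, but neither bound can hold on the whole space. The compactness assumption there is centered at a point $w^*$, which the convergence proof identifies with $w^I$. We do the same.

With $\theta$ as in Table~\ref{notations} and $0\le\mu'\le\mu$, we require
\begin{equation}
\lambda\ge0,\qquad\lambda\,(4\mu\theta+2G\rho\beta^2)\le\mu-\mu',\label{lambda}
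\end{equation}
and we use the constant of \cite[Thm.~5]{Hao},
\begin{equation}
L'=L+10\lambda L^2\beta^2+4\lambda G^2+2\lambda G\rho\beta^2.
\end{equation}
Two points need care in comparing our hypotheses with the original ones.

\emph{The penalty weight.} The proof of \cite[Thm.~4]{Hao} uses \eqref{lambda} with $8\mu\theta$ in place of $4\mu\theta$, so our range contains that one. Its statement prints $8\mu^2\theta$ instead. Our range also contains the printed one when $\mu\ge\frac12$. For small $\mu$, the printed range makes \eqref{target} false (Section~\ref{exlambda}).

\emph{The learning rate.} The statement of \cite[Thm.~6]{Hao} omits a condition on $\eta$. Its proof inserts a lower bound for $\sum_t\|w^{t+1}-w^t\|^2$ into an upper bound in which that sum has coefficient $\frac12(L'-1/\eta)$. This requires $\eta\le1/L'$, which is the condition of our main theorem. With no condition on $\eta$, \eqref{target} is false (Section~\ref{exeta}).

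\section{Generalization and Convergence Analysis of FedIPG}
\subsection{Out-of-Distribution Generalization}
We first correct the OOD bound. The convergence proof does not depend on this subsection. As in \cite{Hao}, let $R_{OOD}=\sum_i\xi_iR_i$, where $\sum_i\xi_i=1$ and $\xi_i\ge-\upsilon$ for some $\upsilon\ge0$. Put $\Delta=\max_{i,j}(R_i(0)-R_j(0))$.

\begin{theorem}(The Corrected OOD Bound)\label{ood}\\
Under Assumption~\ref{A1}, every $w$ satisfies
\begin{align}
R_{OOD}(w)\le R(w)+(1+N\upsilon)\Bigl(&\Delta+2\max_i|p_i(w)|\notag\\
&+\tfrac{L-\mu}{2}\|w\|^2\Bigr).\label{oodbound}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $m=\min_jR_j(w)$. Since $R(w)\ge m$,
\begin{align*}
R_{OOD}(w)-R(w)&\le\sum_i(\xi_i+\upsilon)(R_i(w)-m)\\
&\le(1+N\upsilon)\max_{i,j}\,(R_i(w)-R_j(w)).
\end{align*}
Now substitute $R_i(w)=R_i(0)+p_i(w)-D_{R_i}(0,w)$, and likewise for $j$. Each remainder lies between $\frac\mu2\|w\|^2$ and $\frac L2\|w\|^2$.
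\end{IEEEproof}

This is the argument of \cite{Hao}, shortened and with its signs repaired. The printed bound lacks the absolute value and the last term. That term was discarded because $L$ and $\mu$ had been interchanged, which made it appear nonpositive. Section~\ref{exood} shows that it is needed.

\subsection{Convergence Analysis by Rescaling}\label{convergence}
We now prove the main theorem. The first step gives convexity and smoothness together.

\begin{theorem}($\mu'$-Convexity and $L'$-Smoothness)\label{curvature}\\
Under Assumptions \ref{A1}--\ref{A3} and \eqref{lambda}, all $x,y\in\W$ satisfy
\begin{equation}
\tfrac{\mu'}2\|y-x\|^2\le D_f(y,x)\le\tfrac{L'}2\|y-x\|^2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By linearity it suffices to treat one $f_i$. Let $v=y-x\ne0$, and write $D_h$ for $D_h(y,x)$. For $s>0$, Taylor's formula gives
\begin{align*}
\psi(s)&:=s^{-2}\bigl[R_i(sy)-R_i(sx)-s\ip{\nabla R_i(sx)}{v}\bigr]\\
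&\phantom{:}=\int_0^1(1-r)\,\ip{\nabla^2R_i(s(x+rv))\,v}{v}\,dr.
\end{align*}
Since $\nabla p_i(x)=\nabla R_i(x)+\nabla^2R_i(x)x$, the first line gives $\psi'(1)=D_{p_i}-2D_{R_i}$. Since $\|x+rv\|\le\beta$, the second line is Lipschitz in $s$ with constant $\frac12\rho\beta\|v\|^2$. Thus $|\psi'(1)|\le\frac12\rho\beta\|v\|^2$.

Expanding the square gives $D_{p_i^2}=2p_i(x)D_{p_i}+(p_i(y)-p_i(x))^2$, and therefore
\begin{align}
D_{f_i}={}&\bigl(1+4\lambda p_i(x)\bigr)D_{R_i}+2\lambda p_i(x)\psi'(1)\notag\\
&+\lambda\bigl(p_i(y)-p_i(x)\bigr)^2.\label{identity}
\end{align}
Here $|p_i(x)|\le G\beta$. Convexity of $R_i$ gives $p_i(x)\ge R_i(x)-R_i(0)\ge-\theta$, and \eqref{lambda} gives $1-4\lambda\theta\ge0$. Finally,
\[
p_i(y)-p_i(x)=\ip{\nabla R_i(x)}{v}+\ip{\nabla R_i(y)-\nabla R_i(x)}{y}
\]
has absolute value at most $(G+L\beta)\|v\|$. Both bounds can now be read from \eqref{identity}:
\begin{align*}
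\frac{2D_{f_i}}{\|v\|^2}&\ge(1-4\lambda\theta)\mu-2\lambda G\rho\beta^2\ge\mu',\\
\frac{2D_{f_i}}{\|v\|^2}&\le(1+4\lambda G\beta)L+2\lambda G\rho\beta^2+2\lambda(G+L\beta)^2\\
&=L'-2\lambda(G-2L\beta)^2\le L'.
\end{align*}
\end{IEEEproof}

The second step is the classical telescoping sum.

\begin{theorem}(The Convergence Bound of FedIPG)\label{main}\\
Under Assumptions \ref{A1}--\ref{A3} and \eqref{lambda}, let $0<\eta\le1/L'$. Then, for every $T\ge1$,
\begin{equation}
f(\hat w(T))-f(w^I)\le\frac{B^2}{2\eta T}.
\end{equation}
In particular, \eqref{target} holds.
\end{theorem}
\begin{IEEEproof}
For $x,y,z\in\W$, Theorem~\ref{curvature} gives
\begin{align}
f(y)-f(z)&=\ip{\nabla f(x)}{y-z}+D_f(y,x)-D_f(z,x)\notag\\
&\le\ip{\nabla f(x)}{y-z}+\tfrac{L'}2\|y-x\|^2.\label{three}
\end{align}
Take $(x,y,z)=(w^t,w^{t+1},w^I)$. By \eqref{update} and $\eta L'\le1$,
\begin{align*}
&2\eta\,[f(w^{t+1})-f(w^I)]\\
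&\quad\le2\ip{w^t-w^{t+1}}{w^{t+1}-w^I}+\|w^t-w^{t+1}\|^2\\
&\quad=\|w^t-w^I\|^2-\|w^{t+1}-w^I\|^2.
\end{align*}
The sum over $t=1,\dots,T$ is at most $B^2$. By Theorem~\ref{curvature}, $f$ is convex on $\W$, so Jensen's inequality finishes the proof.
\end{IEEEproof}

The second term of \eqref{target} is thus unnecessary. The last line of the proof in \cite{Hao} has $\mu'$ and $L'$ where \eqref{target} has $\mu$ and $L$, and that version follows as well. Avoiding $\nabla^3R_i$ also removes a technical gap, because Assumption~\ref{A2} does not guarantee that third derivatives exist at every point.

\section{The Limits of the Statements}
This section is not needed for Theorem~\ref{main}. It examines in turn the learning rate, the penalty weight and the OOD bound. All examples have a scalar parameter, and $\W$ can be any sufficiently large bounded interval.

\subsection{The Learning Rate}\label{exeta}
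Take one client with $R(w)=w^2+\epsilon\sin w$, where $0<\epsilon<2$. Then $\mu=2-\epsilon$, $L=2+\epsilon$ and $\rho=\epsilon$. Let $\lambda=0$, $\eta=1$ and $w^1=\pi/2$, so that $\eta L'=2+\epsilon$. The update is $w\mapsto-w-\epsilon\cos w$, and the iterates alternate between $\pm\pi/2$. For even $T$ we get $\hat w(T)=0$, which is not a minimizer because $f'(0)=\epsilon$. The left side of \eqref{target} is then a positive constant, while the right side tends to zero.

The failure persists for small $\lambda>0$. Indeed, $f'(x)+f'(-x)$ equals $2\epsilon\cos x$ at $\lambda=0$, so it still has a zero $x$ near $\pi/2$. With $w^1=x$ and $\eta=2x/f'(x)$, the iterates alternate between $\pm x$, and $f'(0)$ is still $\epsilon$.

Hence no condition $\eta\le C/L'$ with $C>2$ suffices. The remaining learning rates can be covered when $\W$ leaves some room around the iterates. We do not know whether this extra room is necessary.

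\begin{theorem}(Learning Rates up to $2/L'$)\label{long}\\
Under Assumptions \ref{A1}--\ref{A3} and \eqref{lambda}, let $1/L'\le\eta\le2/L'$. Suppose that $\|w^t-w^I\|\le B$ for all $t$, and that $\W$ contains the closed ball of radius $2B$ about $w^I$. Then
\begin{equation}
f(\hat w(T))-f(w^I)\le\frac{B^2}{2\eta T}+\frac{B^2}{\eta T^2},
\end{equation}
and \eqref{target} holds.
\end{theorem}
\begin{IEEEproof}
Put $d_t=\frac12(w^t-w^{t+1})=\frac\eta2\nabla f(w^t)$ and $c=(w^{T+1}-w^1)/(2T)$, so that $\|d_t\|\le B$ and $\|c\|\le B/T$. The points
\[
y_t=\tfrac12(w^t+w^{t+1})+c,\qquad z_t=w^I+d_t
\]
lie in $\W$, and the mean of $y_1,\dots,y_T$ is $\hat w(T)$. Since $\nabla f(w^I)=0$ and $\eta L'\le2$, Theorem~\ref{curvature} gives $\eta[f(z_t)-f(w^I)]\le\|d_t\|^2$. Adding $\eta$ times \eqref{three} at $(w^t,y_t,z_t)$, we obtain
\begin{align*}
&\eta\,[f(y_t)-f(w^I)]\\
&\quad\le2\ip{d_t}{w^t-w^I-2d_t+c}+\|c-d_t\|^2+\|d_t\|^2\\
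&\quad=\tfrac12\|w^t-w^I\|^2-\tfrac12\|w^{t+1}-w^I\|^2+\|c\|^2.
\end{align*}
Average over $t$ and apply Jensen's inequality. Finally, $1/\eta\le L'\le2L'^2/\mu$ gives \eqref{target}.
\end{IEEEproof}

The auxiliary point $z_t$ comes from the usual proof of co-coercivity \cite[Thm.~2.1.5]{Nesterov}. Averaging midpoints at the limiting step size is familiar from the analysis of Peaceman--Rachford splitting~\cite{DY}.

\subsection{The Penalty Weight}\label{exlambda}
Take one client with $R(w)=(w-3)^2/72$. Then $\mu=L=1/36$, $\rho=0$ and $\theta=1/8$. With $\mu'=\mu/2$, the printed condition $\lambda\le(\mu-\mu')/(8\mu^2\theta+2G\rho\beta^2)$ allows $\lambda=18$. For this value,
\begin{align*}
f(w)&=(w-3)^2(1+w^2)/72,\\
f'(w)&=(w-3)(2w-1)(w-1)/36.
\end{align*}
Started at $w^1=1$, the algorithm never moves, whatever the learning rate. The gap equals $f(1)-f(3)=1/9$ for every $T$, which contradicts \eqref{target} for large $T$. So the printed factor $\mu^2$ cannot be kept.

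\subsection{The OOD Bound}\label{exood}
Take two clients with
\[
R_1(w)=(w-1)^2+1,\qquad R_2(w)=2(w-1)^2,
\]
so that $\mu=2$, $L=4$ and $\Delta=0$. Let $\upsilon=0$ and $\xi=(1,0)$. Consider $w=1$, which minimizes $f$ for every $\lambda\ge0$. There $p_1=p_2=0$, $R_{OOD}=1$ and $R=a_1<1$. The bound of \cite[Thm.~3]{Hao} reads $1\le a_1$, with or without absolute values, and is false. The corrected bound \eqref{oodbound} reads $1\le a_1+1$, which becomes tight as $a_1\to0$.

\section{Conclusion}
The convergence theorem for FedIPG follows from one identity for the Taylor remainder of the penalized loss and one telescoping sum. The identity comes from rescaling the parameter and needs only two derivatives of the risks. The resulting bound is smaller than the original one and has no heterogeneity term. The OOD guarantee, by contrast, needs an additional curvature term that the invariant penalty does not control. Finding a local penalty that controls this term is a natural question for future work.

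\begin{thebibliography}{99}
\bibitem{Hao} Z. Hao, Z. Cui, T. Yang, X. Wu, H. Feng, and B. Hu, ``Invariant federated learning for edge intelligence: Mitigating heterogeneity and asynchrony via exit strategy and invariant penalty,'' arXiv:2503.06158, 2025.
\bibitem{FedAvg} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{Khaled} A. Khaled, K. Mishchenko, and P. Richt\'arik, ``First analysis of local GD on heterogeneous data,'' arXiv:1909.04715, 2019.
\bibitem{BT} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, no.~1, pp.~183--202, 2009.
\bibitem{Delay} Z. Hao, Z. Cui, T. Yang, X. Wu, H. Feng, and B. Hu, ``The impact analysis of delays in asynchronous federated learning with data heterogeneity for edge intelligence,'' arXiv:2503.04052, 2025.
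\bibitem{Cortild} D. Cortild, L. Ketels, J. Peypouquet, and G. Garrigos, ``Bias-optimal bounds for stochastic gradient descent,'' arXiv:2505.17965, 2025.
\bibitem{IRM} M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz, ``Invariant risk minimization,'' arXiv:1907.02893, 2019.
\bibitem{Finn} C. Finn, A. Rajeswaran, S. Kakade, and S. Levine, ``Online meta-learning,'' arXiv:1902.08438, 2019.
\bibitem{REx} D. Krueger \emph{et al.}, ``Out-of-distribution generalization via risk extrapolation (REx),'' arXiv:2003.00688, 2020.
\bibitem{FedIIR} Y. Guo, K. Guo, X. Cao, T. Wu, and Y. Chang, ``Out-of-distribution generalization of federated learning via implicit invariant relationships,'' in \emph{Proc. ICML}, PMLR 202, 2023, pp.~11905--11933.
\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{DY} D. Davis and W. Yin, ``Convergence rate analysis of several splitting schemes,'' in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
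\end{thebibliography}

\end{document}
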